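# The Minimax-Optimal Prediction Target for Fair Screening

Claude

*Autonomous unpublished manuscript*

**Abstract:** A Machine Learning (ML) screen scores each applicant separately and forwards the highest scorers to interviews. Xu and Zhang (2024) argued that such a model should predict something other than expected quality. This paper finds a prediction target with the best possible worst-case guarantee. We assume finite distributions, applicants who are independent given their features, a known model of what interviews reveal, and a firm that uses its shortlist optimally. On every pool, the target attains at least $1/\rho$ of the expected quality of the best adaptive policy. With interchangeable seats, $\rho$ is one plus the sum of the rejection rates of the interview rounds. No score guarantees more, even if it is randomized and tuned to the distribution of pools. For one round with $m$ interviews and $k$ hires, the guarantee is exactly $m/(2m-k)$, which closes a gap left by Kleinberg and Raghu (2018). If the firm may leave seats unfilled and randomize between two targets, the guarantee survives an exact long-run bound on the adverse-impact ratio. If every seat must be filled, that bound can force every score to zero quality. For one round, the target minimizes a convex loss, whereas no fixed relabeling or reweighting of least squares guarantees more than $k/m$.

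**Key words:** fairness, machine learning, prediction target, screening, test scores

## 1 Introduction

Most ML tools used in hiring assign each applicant a number that does not depend on who else has applied. The designer's main choice is therefore the *prediction target*, the quantity that this number estimates. If the highest scorers are hired directly, the right target is expected quality. Under a bound on the adverse-impact ratio (AIR), it is expected quality plus a multiple of the probability of minority membership (Zhang et al. 2023).

Xu and Zhang (2024) observed that this reasoning fails when the highest scorers are interviewed first. An interview can reject an applicant who turns out poorly, so a screen should take risks. They proposed predicting quality conditional on passing the interview, and showed in experiments that doing so saves interviews.

Their target was derived for a continuum of applicants and an interview budget that does not bind. A firm has a few interview slots and a different pool for each vacancy. What should its model predict, and how much can any choice of target achieve?

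We answer both questions in the worst case over applicant distributions. Throughout, distributions are finite, applicants are independent given their features, the interview model is known, and the firm uses its shortlist optimally. Suppose the interview rounds have capacities $m_1\ge\dots\ge m_D$ and there are $m_{D+1}=k$ interchangeable seats. Charge an applicant $1/m_j$ if the last stage she reaches has capacity $m_j$. Then predict the largest achievable ratio of her expected payoff to her expected charge. This target guarantees a fraction $1/\rho$ of the optimum, where

$$\rho=1+\sum_{j=1}^{D}\Big(1-\frac{m_{j+1}}{m_j}\Big)\le 1+\ln\frac{m_1}{k},$$

and no score guarantees more. Predicting expected quality guarantees exactly $k/m_1$. For a funnel of 100, 20 and 5 interviews ending in one hire, the right target cuts the worst-case loss from a factor of 100 to a factor of 3.35.

If seats may stay unfilled and the firm may randomize over targets, fairness does not weaken this guarantee. The long-run flow of applicants under *any* policy can be reproduced exactly at scale $1/\rho$, so every fairness criterion that is unchanged by scaling carries over. For one round, we also give a convex loss that trains the target.

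Section 2 reviews related work. Sections 3 and 4 develop the target without and with fairness constraints. Section 5 states the theorems, and Section 6 discusses their implications and limits. The Appendix contains the proofs.

## 2 Literature Review

### 2.1 Fair Selection and Screening

Lipton et al. (2018) showed that group-blind rules can meet parity constraints by misordering applicants within a group. Xu and Zhang (2024) proposed screening targets as a remedy. Emelianov et al. (2019) wrote fair multistage selection in a known population as a linear program, and Jia et al. (2023) studied learning such policies from observational data. Our question concerns a single score applied to finite, varying pools.

Mixing Lagrangian solutions to meet a fairness constraint is standard (Agarwal et al. 2018). The separation argument behind our result on flows follows Carr and Vempala (2002).

### 2.2 Test Scores and Index Rules

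Kleinberg and Raghu (2018) asked how well individual scores can choose $m$ independent candidates when only the best $k$ outcomes count. They obtained a guarantee of about $1/30$ and showed that no score can guarantee more than $8/9$ in general. Sekar et al. (2021) raised the guarantee to about $1/7.3$ for a wider class of objectives (see also Lee et al. 2021). To our knowledge, these are the best earlier bounds. We find the exact value for the best-$k$ objective, for every $m$ and $k$. Our hard instances build on the contrast between safe and long-shot candidates used in these papers. Algorithms that examine the whole pool can do better than scores (Mehta et al. 2020, Epstein and Ma 2022).

Ratios of expected reward to expected resource use go back to Gittins (1979) and underlie algorithms for stochastic knapsack (Dean et al. 2008). The closest ancestor of our target is the *ratio index* of Goel et al. (2009). It adds up the budget shares spent on exploring and exploiting an arm, and gives a constant-factor approximation for budgeted learning. We charge only for the last stage reached, and prove that this choice is optimal among all scores. For one round, our target resembles Weitzman's (1979) reservation value, and its loss resembles asymmetric least squares (Newey and Powell 1987).

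## 3 Screening without Fairness Constraint

### 3.1 The Screening Task

**Applicants:** An applicant has a record $\omega=\langle \mathbf x,\xi_1,\dots,\xi_D,v,y\rangle$. The features $\mathbf x$ are visible at the start, and $\xi_j$ is revealed in interview round $j$. The label $v\in\{0,1\}$ marks minority membership, and $y\ge0$ is quality. Both are unobserved except through $\mathbf x$ and the signals, so the model covers interviewers who see the label and interviewers who do not.

A *pool* is a list $\mathbf x_1,\dots,\mathbf x_n$. Given the pool, the records are independent, with laws $\Gamma(\cdot\mid\mathbf x_i)$. An *environment* consists of $\Gamma$ and an arbitrary distribution over pools, both with finite support.

**Funnel:** Round $j$ can take $m_j$ applicants, and there are $k$ seats, where $n\ge m=m_1\ge\dots\ge m_D\ge m_{D+1}=k$. The seats form $G$ classes of positive sizes $k_1,\dots,k_G$. Eligibility for a class depends on the observed features and signals. In the basic case, $G=1$ and everyone is eligible.

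A *policy* sees the whole pool and acts adaptively within these capacities. At each step it gives one applicant her next round, hires an eligible applicant who has finished round $D$, or stops. It may randomize.

Each interviewed applicant has an *exit* $e$. The exit is $j$ if she is not hired and her last round is $j$. It is $\mathsf h_g$ if she is hired into class $g$. Let $M_e$ be the capacity at exit $e$, and let $d_e$ be the number who exit there when the funnel is full:

$$M_j=m_j,\qquad d_j=m_j-m_{j+1},\qquad M_{\mathsf h_g}=d_{\mathsf h_g}=k_g .$$

The constant that governs our results is

$$\rho=\sum_e\frac{d_e}{M_e}=G+\sum_{j=1}^D\Big(1-\frac{m_{j+1}}{m_j}\Big). \tag{1}$$

**Objective:** An interviewed applicant yields a real payoff $z(\omega,e)$, and all others yield zero. The *quality payoff* is $z=y\mathbb T$, where $\mathbb T$ indicates a hire. We write $\mathrm{OPT}$ for the largest expected total payoff of any policy.

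**Score-Based Pipelines:** A *pipeline* scores each applicant from her own features and shortlists the $m$ highest, breaking ties uniformly at random. It then runs a policy on the shortlist. In a *randomized* pipeline, a score may also depend on an independent random number drawn for that applicant and on a seed common to the pool. The seed is independent of the pool. The *guarantee* of a target is the infimum, over environments, of its best pipeline's expected quality divided by $\mathrm{OPT}$.

### 3.2 Optimal ML Design

A *plan* $\sigma$ is a deterministic policy for one applicant that gives her at least the first round. A *charge vector* $b$ satisfies $0<b_1\le\dots\le b_D\le b_{\mathsf h_g}$ for all $g$. It defines the target

$$f_b(\mathbf x)=\max_\sigma\frac{\mathbb E_\sigma(z\mid\mathbf x)}{\mathbb E_\sigma(b_e\mid\mathbf x)}. \tag{2}$$

Equivalently, $f_b(\mathbf x)$ is the unique zero of the strictly decreasing function

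$$\psi_{\mathbf x}(c)=\max_\sigma\mathbb E_\sigma(z-c\,b_e\mid\mathbf x), \tag{3}$$

which can be evaluated by backward induction on one applicant's signals. Our proposed target $f^*$ uses the charges $b^*_e=1/M_e$. With these charges, filling any one stage costs at least 1, while filling the whole funnel costs $\rho$.

### 3.3 Comparison between Prediction Targets

Take $D=G=1$, the quality payoff, and $b=(\beta,1)$. Equation 2 becomes

$$f_\beta(\mathbf x)=\max_{\sigma}\frac{\mathbb E_\sigma(y\mathbb T\mid\mathbf x)}{\Pr_\sigma\{\mathbb T=1\mid\mathbf x\}+\beta\Pr_\sigma\{\mathbb T=0\mid\mathbf x\}}. \tag{4}$$

Here $\beta$ is the price of a failed interview relative to a hire. Setting $\beta=1$ gives the selection target $\mathbb E(y\mid\mathbf x)$. Fixing a passing cutoff $y_0$ and setting $\beta=0$ gives Xu and Zhang's target $\mathbb E(y\mid y\ge y_0,\mathbf x)$. Up to scale, $f^*$ is the case $\beta=k/m$.

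For an example, let $m=5$, $k=1$ and $y_0=4$, and let the interview reveal quality.

| Type | Quality | Selection target | Conditional target | $f_{1/5}$ | Value of five copies |
|---|---|---|---|---|---|
| Safe | 5 for sure | 5 | 5 | 5 | 5 |
| Risky | 12 with probability 1/3, else 0 | 4 | 12 | 8.57 | 10.42 |
| Long shot | 20 with probability 1/100, else 0 | 0.2 | 20 | 0.96 | 0.98 |

Each target prefers a different type, and $f_{1/5}$ picks the best one. A shortlist of four risky applicants and one safe applicant does better still, with value 10.62. A score cannot reliably produce such mixtures, and this is the source of the factor $\rho$.

## 4 Fairness Implications of the Target

### 4.1 Screening with an Adverse-Impact Constraint

We measure AIR in the long run, using expected counts over the environment. Let $p_1\in(0,1)$ be the minority share of applicants, and let $\theta=rp_1/(1-p_1+rp_1)$. After cross-multiplying, $\mathrm{AIR}\ge r$ reads

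$$A:=\mathbb E\sum_i(v_i-\theta)\mathbb T_i\ge0. \tag{5}$$

We therefore apply Equation 2 to the payoff $z_\lambda=(y+\lambda(v-\theta))\mathbb T$, where $\lambda\ge0$. The resulting score still depends only on $\mathbf x$.

This family also solves the one-round continuum problem with both capacities, an interview rate $s_1$ and a hiring rate $s$. That problem is a linear program. Let $\tau,t,\lambda\ge0$ be optimal multipliers for the two capacities and Inequality 5, and put $Z=\mathbb E(y+\lambda(v-\theta)\mid\mathbf x,\xi_1)$. By standard duality, an optimal screen retains $\mathbf x$ when $\mathbb E((Z-t)_+\mid\mathbf x)>\tau$ and drops it when the inequality is reversed. If $\tau>0$, this is the rule $f_\beta(\mathbf x)>t+\tau$ for the payoff $z_\lambda$, with $\beta=\tau/(t+\tau)$. A tuned $\beta$ is thus optimal for one known continuum population, while $\beta=k/m$ will be optimal in the worst case.

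### 4.2 Screening with Other Fairness Constraints

The *flow* of a policy records, for each pair $(\omega,e)$, the expected number of applicants with record $\omega$ and exit $e$. Many fairness criteria are unchanged when the flow is multiplied by a positive constant. Examples are AIR among each round's interviewees, equal true-positive or false-positive rates, and equal mean quality of hires. Another is the requirement that, within each group, better applicants be hired with higher probability.

A quota enforced in every vacancy is a different kind of constraint. We model it by giving each group its own seat class.

### 4.3 Comparison of Within-Group Bias

Let $D=G=1$, and let the interview reveal $v$. Consider two applicants with known qualities $y<y'$. The weaker is certainly a minority member, and the stronger is one with probability $\pi>0$. Put $a=\lambda(1-\theta)$. Under $z_\lambda$, the weaker applicant scores $y+a$. The plan that hires the stronger exactly when $v=1$ shows that she scores at least $(y'+a)/(1+\beta(1-\pi)/\pi)$. The screen can therefore reverse their order only if

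$$y'-y\le\beta\,(y+a)\,\frac{1-\pi}{\pi}.$$

For a fixed multiplier, moving from $\beta=1$ to $\beta=k/m$ divides this bound by the number of interviews per hire. This quantifies the effect that Xu and Zhang illustrated.

## 5 Mathematical Analysis

We address three questions in turn: how well the target performs, whether fairness changes the answer, and how the target can be trained.

### 5.1 The Exact Guarantee

**THEOREM 1.** *Fix any pool, payoff and charge vector $b$. Let $V$ be the largest expected payoff of a policy confined to the $m$ applicants with the highest $f_b$, with ties broken arbitrarily. Then*

$$V\ge\gamma(b)\cdot\mathrm{OPT},\qquad \gamma(b)=\frac{\min_eM_eb_e}{\sum_ed_eb_e}. \tag{6}$$

*In particular, $f^*$ attains at least $\mathrm{OPT}/\rho$. If only hires carry payoff, Inequality 6 also holds when both the pipeline and the benchmark must finish each round before starting the next.*

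For $D=G=1$ and the quality payoff, the firm simply interviews the shortlist and hires the $k$ applicants with the highest expected quality given the interviews. The benchmark may choose each interviewee after seeing the earlier results.

**THEOREM 2.** *Fix any funnel and use the quality payoff.*

*(a) For every $\varepsilon>0$, there is an environment in which every pipeline obtains at most $(1/\rho+\varepsilon)\mathrm{OPT}$, even if it is randomized and designed for that environment. All pools in this environment have the same size, and each is an i.i.d. sample from one of finitely many populations. Every policy satisfies $\mathrm{AIR}\ge r$ for all $r\le1$.*

*(b) For every charge vector $b$, the guarantee of $f_b$ is exactly $\gamma(b)$.*

Together, the two theorems show that $f^*$ is minimax optimal. They also price every misspecification in Equation 4, since the guarantee of $f_\beta$ is

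$$\frac{\min(m\beta,k)}{k+(m-k)\beta}.$$

This equals $k/m$ at $\beta=1$, tends to zero as $\beta\to0$, and peaks at $m/(2m-k)$ when $\beta=k/m$. With ten interviews per hire, the selection target guarantees 10% of the optimum and $f^*$ guarantees 52.6%. For $D=G=1$, the benchmark used to prove Theorem 2 interviews a fixed set. Hence $m/(2m-k)$ is also the exact answer in Kleinberg and Raghu's non-adaptive setting, with ties broken at random.

### 5.2 The Guarantee under Fairness Constraints

Let $P_z$ be the pipeline that ranks by $f^*$ for payoff $z$ and then runs a deterministic $z$-optimal policy on the shortlist. A *mixture* draws one such pipeline for each vacancy, independently of the pool.

**THEOREM 3.** *Fix an environment and a funnel, and allow seats and interview slots to go unused.*

*(a) Let $r\in[0,1]$, and let $Q^*$ be the largest expected total quality of a policy with $\mathrm{AIR}\ge r$. Some mixture of two pipelines $P_{z_\lambda}$ and $P_{z_{\lambda'}}$ has $\mathrm{AIR}\ge r$ and expected total quality at least $Q^*/\rho$. The multipliers $\lambda,\lambda'\ge0$ can be taken arbitrarily close together.*

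*(b) For every policy, some finite mixture of pipelines $P_z$ has a flow exactly $1/\rho$ times the flow of that policy.*

By Theorem 2(a), neither part holds with a larger constant. Part (b) covers all the scale-invariant criteria of Section 4.2 at once. The mixture hires a cohort with the same composition and mean quality as the policy it imitates, at $1/\rho$ of the size. Its fairness in each round concerns those actually interviewed, who may be a subset of the shortlist.

The freedom to leave a seat unfilled cannot be removed.

**PROPOSITION 1.** *Let $D=G=1$ and $m>k$. There are an environment and an $r\in(0,1)$ such that some policy always fills all seats, has $\mathrm{AIR}\ge r$, and obtains positive expected quality. Yet every randomized pipeline that always fills all seats and has $\mathrm{AIR}\ge r$ obtains zero quality.*

### 5.3 Training the Target

Let $D=G=1$, $m>k$ and $\beta=k/m$, and suppose only hires carry payoff. Let $Z$ be the expected payoff of a hire given $(\mathbf x,\xi_1)$. For the payoff $z_\lambda$ and a fully revealing interview, $Z$ is the training label $y+\lambda(v-\theta)$. Define the convex loss

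$$\ell(c,Z)=\frac{\big(Z-(1-\beta)c\big)_+^2}{1-\beta}+\beta c^2. \tag{7}$$

**THEOREM 4.** *In this setting, $f_\beta(\mathbf x)$ is the unique minimizer of $\mathbb E(\ell(c,Z)\mid\mathbf x)$. Let $\hat f\ge0$ be any score, and let $\Delta(\mathbf x)$ be its conditional expected loss minus that of $f_\beta$. On every pool, the best policy on the shortlist chosen by $\hat f$ has expected payoff at least*

$$\frac{m}{2m-k}\,\mathrm{OPT}-\sqrt{2m\sum_{i=1}^n\Delta(\mathbf x_i)}.$$

One might hope to keep squared error and change only the labels or the sample weights. No fixed choice of these improves on the selection target.

**THEOREM 5.** *Let $D=G=1$ and $m>k$, and let the interview reveal $y$. Fix functions $\varphi$ and $w\ge0$ on $[0,\infty)$, independently of the environment. The weighted least-squares target*

$$\frac{\mathbb E(w(y)\varphi(y)\mid\mathbf x)}{\mathbb E(w(y)\mid\mathbf x)},$$

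*set to a fixed constant when the denominator vanishes, has guarantee at most $k/m$. If $w(0)=0$, its guarantee is zero.*

The last case includes $\mathbb E(y\mid y\ge y_0,\mathbf x)$ for any fixed $y_0>0$. That target ignores how unlikely an applicant is to pass, which matters once interviews are scarce.

## 6 Discussions

### 6.1 Policy, Managerial, and Research Implications

For managers, the funnel's capacities determine how much risk a screen should take when the pool is unpredictable. With one round, the change amounts to replacing squared error by Equation 7. Any better worst-case guarantee requires a tool that looks at the rest of the pool.

For policymakers, the period over which fairness is measured matters. If seats may stay unfilled, a long-run AIR bound leaves the guarantee unchanged relative to the best compliant policy. Splitting each vacancy's seats among $G$ groups adds $G-1$ to $\rho$. Combining an AIR bound with a duty to fill every seat can make score-based screening worthless.

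For researchers, $\rho$ measures how far screening is from selection. With interchangeable seats, it equals 1 exactly when the funnel does not narrow.

### 6.2 Limitations

Our guarantees are worst-case. The hard instances use rare, very high qualities, and a tuned score may do much better in a stable population. We report no experiments.

We assume conditional independence and a known interview model. Data on past hires alone may not identify that model, and the mixtures in Theorem 3 depend on the environment. For several rounds, we do not give an efficient algorithm for the firm's optimal policy on its shortlist.

Finally, the benchmark learns about applicants through the same features and interviews as the pipeline. Our results therefore do not say that withholding the group label is costless. Nor do they address when the law permits using that label in training or in interviews.

## Appendix: Proofs

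Write $\underline B=\min_eM_eb_e$ and $\overline B=\sum_ed_eb_e$. Since $\sum_ed_e=m$, we have $\underline B\le mb_1\le\overline B$. An applicant who is never interviewed has charge zero.

### A.1 Proof of Theorem 1

**LEMMA 1.** *Every run that respects the capacities has total charge at most $\overline B$. If it exhausts some capacity, its total charge is at least $\underline B$.*

*Proof.* Suppose $N_j$ applicants attend round $j$ and $K_g$ are hired into class $g$. With $b_0=0$, the total charge is

$$\sum_j(b_j-b_{j-1})N_j+\sum_g(b_{\mathsf h_g}-b_D)K_g.$$

The coefficients are non-negative, and the expression equals $\overline B$ when $N_j=m_j$ and $K_g=k_g$. If the capacity at $e$ is exhausted, then $M_e$ applicants each have charge at least $b_e$. ∎

**LEMMA 2.** *Under any policy and for any real $c$, applicant $i$'s expected payoff minus $c$ times her expected charge is at most $\psi_{\mathbf x_i}(c)\Pr\{i\text{ is interviewed}\}$.*

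*Proof.* Condition on the policy's randomness and on all other records. Her record still has law $\Gamma(\cdot\mid\mathbf x_i)$. Whether she is interviewed is now determined, because none of her signals is seen beforehand. Whether she later advances past round $j$, and into which class she is hired, depend only on her signals up to that point. So if she is interviewed, she is treated according to a plan. Apply Equation 3 and average. ∎

Let $S$ be the shortlist and $c$ its lowest score. Then $\psi_{\mathbf x_i}(c)\ge0$ for $i\in S$, and $\psi_{\mathbf x_i}(c)\le0$ for $i\notin S$.

Fix an optimal policy $\Pi$. Let $U$ and $B$ be its total payoff and charge on $S$, and let $U'$ and $B'$ be those outside $S$. Lemma 2 gives $\mathbb EU'\le c\,\mathbb EB'$. We build a policy on $S$ in two phases.

*Phase 1.* Run $\Pi$, replacing each applicant outside $S$ by a simulated record with the same law. Simulated applicants use no real capacity. The real payoff and charge have the same law as $(U,B)$. If $c\le0$, this already gives $V\ge\mathbb EU\ge\mathrm{OPT}$, so assume $c>0$.

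*Phase 2.* While no real capacity is exhausted, take the next uninterviewed member $i$ of $S$ in a fixed order, and run a plan attaining $\psi_{\mathbf x_i}(c)$. Such a member exists because $|S|=m$ and round 1 is not full. Her plan is feasible because every capacity has a unit left.

Let $U''$ and $B''$ be the payoff and charge in Phase 2. The event that a member is taken is independent of her own record, so $\mathbb EU''\ge c\,\mathbb EB''$. Lemma 1 gives $B+B'\le\overline B$ in every run of $\Pi$, and $B+B''\ge\underline B$ in every run of the new policy. With $X=\mathbb E(U-cB)$, we obtain

$$\mathrm{OPT}\le X+c\overline B,\qquad V\ge X+c\underline B,\qquad V\ge c\underline B. \tag{8}$$

The last inequality comes from running Phase 2 alone. Hence

$$\mathrm{OPT}\le V+c(\overline B-\underline B)\le V\,\overline B/\underline B .$$

For $b^*$, we have $\underline B=1$ and $\overline B=\rho$.

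It remains to treat policies that proceed round by round, when only hires carry payoff. Take $\Pi$ optimal among these. Phase 1 then proceeds round by round. Call the members of $S$ whom the simulation leaves out of round 1 *fillers*. In each round and each seat class, give the places not used by real applicants in the simulation to the earliest remaining fillers whose plans request them.

The fillers treated in Phase 2 form an initial segment of the order, and their requests fit within the unused capacities. They therefore receive the same treatment as before. Since $c>0$, a plan attaining $\psi_{\mathbf x_i}(c)$ never hires at a negative conditional expected payoff, so any further hires cannot lower the expected total. Thus Inequalities 8 still hold. ∎

### A.2 Proof of Theorem 2

Given $b$ and $u\in(0,1)$, define the following types, each identified by its features.

- Type $\mathsf h_g$ has quality $b_{\mathsf h_g}$ and is eligible only for class $g$.
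- Type $j\in\{1,\dots,D\}$ has quality $b_j/u$ with probability $u$ (a *success*) and zero otherwise. Round $j$ reveals which, and earlier signals are constant. This type is eligible for class 1.
- Type 0 has quality zero.

Let $v$ be an independent fair coin that is never revealed. Then every policy hires both groups at the same rate.

*A shortlist containing only types $e$ and $0$ is worth at most $M_eb_e$.* This is immediate for $e=\mathsf h_g$. For $e=j$, at most $m_j$ applicants enter round $j$. An applicant's entry is independent of her own quality, whose mean is at most $b_j$.

*A pool with at least $m$ applicants of every nonzero type has $\mathrm{OPT}\ge(1-u)^m\overline B$.* Start with $d_e$ applicants of each type $e$, and drop those of type $j$ after round $j$. If a success appears, carry that applicant alone to a seat. Otherwise hire the applicants of types $\mathsf h_g$. This respects all capacities. With probability at least $(1-u)^m$ there is no success, and the payoff is $\sum_gk_gb_{\mathsf h_g}$. A given type-$j$ applicant is the only success with probability at least $u(1-u)^m$, and the payoff is then $b_j/u$. Summing over these disjoint events gives the bound.

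**Part (b).** Type $\mathsf h_g$ has score 1. A plan with positive payoff for type $j$ always reaches round $j$, so that type's score is at most 1. Hiring exactly on success gives the ratio $b_j/((1-u)b_j+ub_{\mathsf h_1})$, which tends to 1 as $u\to0$.

Take $m$ applicants of each nonzero type. Choose a type minimizing $M_eb_e$, and multiply its quality by $1+\varepsilon$. For small $u$, this type fills the shortlist, which is then worth at most $(1+\varepsilon)\underline B$. Let $u\to0$ and then $\varepsilon\to0$. The guarantee is at most $\gamma(b)$, and Theorem 1 gives equality.

**Part (a).** Use $b=b^*$. A shortlist with at most one nonzero type is worth at most 1, and any shortlist is worth at most $m$.

Let $q=D+G$. Fix an integer $J$ and an even integer $N\ge4m$. Draw exponents $a_e$ independently and uniformly from $\{1,\dots,J\}$. Then draw $n=qN^J$ applicants independently, each of type $e$ with probability $N^{a_e}/n$ and of type 0 otherwise. By Chebyshev's inequality, except with probability $4q/N$, every nonzero type $e$ has between $N^{a_e}/2$ and $2N^{a_e}$ applicants. Hence

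$$\mathrm{OPT}\ge(1-4q/N)(1-u)^m\rho .$$

Fix a randomized pipeline and condition on its common seed. An applicant's *priority* is the pair of her score and a uniform tie-breaker, ordered lexicographically. For each type, generate an infinite i.i.d. sequence of priorities, independently of the pool and the exponents. Assign its terms in order to the applicants of that type. Almost surely, all priorities are distinct.

Let $I_{e,a}$ be the closed interval from the $m$-th highest of the first $N^a/2$ terms for type $e$ to the highest of the first $2N^a$ terms. With probability at least $1-4m/N$, none of the $m$ highest among the first $N^{a+1}/2$ terms lies among the first $2N^a$. In that case $I_{e,a+1}$ lies strictly above $I_{e,a}$. So, except with probability $4qJm/N$, each type's $J$ intervals are pairwise disjoint.

Two families of $J$ disjoint intervals have at most $2J$ intersecting pairs. Indeed, when two intervals meet, one contains the other's lower endpoint, and each endpoint lies in at most one interval of the other family. The exponents are independent of the intervals. Given disjointness, the probability that some two of the intervals $I_{e,a_e}$ meet is therefore at most $\binom q2\cdot2/J\le q^2/J$.

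Suppose the counts are in range and $I_{e,a_e}$ lies above $I_{e',a_{e'}}$. Then $m$ applicants of type $e$ outrank every applicant of type $e'$. Thus the shortlist contains two nonzero types with probability at most

$$\delta=4q/N+4qJm/N+q^2/J,$$

and the pipeline obtains at most $1+m\delta$. Choose $J$ large, then $N$ large, and $u$ small. ∎

### A.3 Proof of Theorem 3

There are finitely many distinct pipelines $P_z$. Each is determined by a weak order on finitely many feature vectors and by a deterministic policy for each of finitely many shortlists.

**Part (a).** Let $Q_\lambda$ be the expected quality of $P_{z_\lambda}$, and let $A_\lambda$ be its value of $A$ in Inequality 5. The best compliant policy has $z_\lambda$-payoff at least $Q^*$. Averaging Theorem 1 over pools gives

$$Q_\lambda+\lambda A_\lambda\ge Q^*/\rho\qquad\text{for all }\lambda\ge0. \tag{9}$$

If $A_0\ge0$, use $P_{z_0}$. Otherwise the set $\Lambda=\{\lambda\ge0:A_\lambda<0\}$ is nonempty. It is bounded by Inequality 9, because $(Q_\lambda,A_\lambda)$ takes finitely many values. Let $\lambda^*=\sup\Lambda$.

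Choose a sequence in $\Lambda$ tending to $\lambda^*$ on which this pair is a constant $(Q^-,A^-)$. Choose another sequence tending to $\lambda^*$ from above on which it is a constant $(Q^+,A^+)$. Then $A^-<0\le A^+$, and both pairs satisfy Inequality 9 at $\lambda^*$. Mix one pipeline from each sequence so that $A=0$. Averaging the two inequalities shows that the mixture has quality at least $Q^*/\rho$.

**Part (b).** Write $\Phi(\cdot)$ for flow, so that the expected payoff of a policy $\Pi$ is $\langle z,\Phi(\Pi)\rangle$. The convex hull $K$ of the flows $\Phi(P_z)$ is a polytope. If $\Phi(\Pi)/\rho\notin K$, strict separation gives a payoff $z$ with

$$\langle z,\Phi(\Pi)\rangle/\rho>\max_{\Phi\in K}\langle z,\Phi\rangle\ge\langle z,\Phi(P_z)\rangle .$$

This contradicts Theorem 1, which allows payoffs of either sign. ∎

### A.4 Proof of Proposition 1

Let the interview reveal $v$. Types I, II and III have qualities $0,1,0$ and minority probabilities $1/2,1/4,1$, respectively. Two pools are equally likely. The first has $m$ applicants of each of types I and II. The second has these and $N\ge k$ applicants of type III.

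Let $\mu=\mathbb E\min\{k,\mathrm{Bin}(m,1/2)\}<k$. For large $N$, we have $p_1>(\mu+k)/(2k)$, so some $r\in(0,1)$ gives $\theta=(\mu+k)/(2k)$. When all seats are filled, $\mathrm{AIR}\ge r$ is equivalent to having at least $(\mu+k)/2$ expected minority hires.

Consider the following policy. In the first pool, it interviews the type-I applicants and hires minority members first. In the second, it interviews one applicant of type II and $k$ of type III. It hires the former if she is a minority member, and fills the remaining seats with type III. This policy complies and has expected quality $1/8$.

A compliant pipeline must average at least $\mu$ minority hires in the first pool. Any shortlist there that contains a type-II applicant yields strictly fewer, and none yields more. So, almost surely, all $m$ type-I applicants outrank all type-II applicants. These $2m$ priorities have the same joint law in the second pool. Type II is therefore never shortlisted, and the quality is zero. ∎

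### A.5 Proof of Theorem 4

With $b=(\beta,1)$, Equation 3 becomes

$$\psi_{\mathbf x}(c)=\mathbb E\big((Z-(1-\beta)c)_+\mid\mathbf x\big)-\beta c .$$

The derivative of $\mathbb E(\ell(c,Z)\mid\mathbf x)$ is $-2\psi_{\mathbf x}(c)$, which proves the first claim.

Put $\epsilon_i=|\psi_{\mathbf x_i}(\hat f(\mathbf x_i))|$. The function $\psi_{\mathbf x_i}$ is decreasing and 1-Lipschitz. Integrating between its zero and $\hat f(\mathbf x_i)$ gives

$$\Delta(\mathbf x_i)\ge2\int_0^{\epsilon_i}(\epsilon_i-t)\,dt=\epsilon_i^2 .$$

Let $S$ be the shortlist chosen by $\hat f$, and let $c\ge0$ be its lowest score. By monotonicity, $\psi_{\mathbf x_i}(c)\le\epsilon_i$ outside $S$ and $\psi_{\mathbf x_i}(c)\ge-\epsilon_i$ on $S$. Let $\eta_i$ be the probability that $\Pi$ interviews $i$, and set

$$E'=\sum_{i\notin S}\eta_i\epsilon_i,\qquad E''=\sum_{i\in S}\epsilon_i .$$

In the construction of Section A.1, we now have $\mathbb E(U'-cB')\le E'$ and $\mathbb E(U''-cB'')\ge-E''$. Inequalities 8 therefore hold with $\mathrm{OPT}-E'$ in place of $\mathrm{OPT}$ and $V+E''$ in place of $V$. It follows that $V\ge\mathrm{OPT}/\rho-E'-E''$.

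The coefficients of the $\epsilon_i$ in $E'+E''$ lie in $[0,1]$ and sum to at most $2m$. The Cauchy–Schwarz inequality completes the proof. ∎

### A.6 Proof of Theorem 5

For a finitely supported law $P$ of quality, let $W(P)$ be its score. Let $V(P)$ be the expected sum of the best $k$ of $m$ independent draws. Suppose the guarantee is $\alpha>0$. A pool with $m$ copies of $P'$ and arbitrarily many copies of $P$ shows that

$$W(P)\ge W(P')\quad\Longrightarrow\quad V(P)\ge\alpha V(P'). \tag{10}$$

*Step 1: normalization.* Write $\delta_t$ for the point mass at $t$. If $w(0)=0$, then $\delta_1$ and $(1-u)\delta_0+u\delta_1$ have the same score, contradicting Implication 10 as $u\to0$. This proves the theorem's last claim. If $w(t)=0$ for some $t>0$, then $\delta_0$ and $(\delta_0+\delta_t)/2$ have the same score, which is again a contradiction. So $w>0$, and we may take $w(0)=1$ and $\varphi(0)=0$.

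Applied to point masses, Implication 10 gives $\varphi(t')>\varphi(t)$ whenever $t'>t/\alpha$. Hence $\varphi$ is positive on $(0,\infty)$, and it tends at infinity to its supremum $C$, which it never attains. If $C<\infty$, replace $(\varphi,w)$ by $(\varphi/(C-\varphi),\,w(C-\varphi)/C)$. This replaces $W$ by $W/(C-W)$ and preserves the ranking. We may thus assume $\varphi(t)\to\infty$.

*Step 2: rare successes.* Put $\kappa(t)=w(t)\varphi(t)/t$ for $t>0$. As $\mu\to0$, the law on $\{0,t\}$ with mean $\mu$ has score asymptotic to $\mu\kappa(t)$ and value asymptotic to $m\mu$. Comparing two such laws in Implication 10 gives $\kappa(t')\ge\alpha\kappa(t)$ for all $t,t'>0$. So $\kappa$ is bounded away from zero and infinity, and $w(t)/t\to0$.

Choose $t_n\to\infty$ with $\kappa(t_n)\to\kappa_\infty\in(0,\infty)$. Consider the law that equals $t_n$ with probability $\mu/t_n$ and equals $t$ otherwise. Its score tends to $\varphi(t)+\mu\kappa_\infty/w(t)$, and its value tends to $kt+m\mu$. Therefore, for all $t,t',\mu,\mu'\ge0$,

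$$\varphi(t)+\frac{\mu\kappa_\infty}{w(t)}>\varphi(t')+\frac{\mu'\kappa_\infty}{w(t')}\quad\Longrightarrow\quad kt+m\mu\ge\alpha(kt'+m\mu'). \tag{11}$$

*Step 3: two comparisons.* Take $t=\mu'=0$ and $t'>0$, and let $\mu$ decrease to $\varphi(t')/\kappa_\infty$. This gives $w(t')\le m\kappa(t')/(\alpha k\kappa_\infty)$, so $w$ is bounded.

Next fix $t'$, and take $t=t_n$ with $n$ large and $\mu=0$. Let $\mu'$ increase to $w(t')(\varphi(t_n)-\varphi(t'))/\kappa_\infty$. Implication 11 gives

$$kt_n\ge\alpha m\,w(t')\big(\varphi(t_n)-\varphi(t')\big)/\kappa_\infty .$$

Substitute $t_n=w(t_n)\varphi(t_n)/\kappa(t_n)$, divide by $\varphi(t_n)$, and let $n\to\infty$. We obtain $\sup w\ge(\alpha m/k)\,w(t')$ for every $t'$. Since $0<\sup w<\infty$, it follows that $\alpha\le k/m$. ∎
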